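# A SHORT PROOF OF A CORRECTED EXISTENCE THEOREM FOR VECTOR VARIATIONAL INEQUALITIES WITH $C(x)$-L-PSEUDOMONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the existence theorem of Lee & Kang for weakly $C(x)$-L-pseudomonotone set-valued mappings is false as stated, and we give a short proof of a corrected form from Brouwer's theorem. The correction keeps their hypotheses, assumes in addition that the operator has nonempty norm-compact values, and evaluates the ordering cone at the solution. For such operators and a constant cone it gives their original conclusion. Two finite-dimensional examples show that neither change can be omitted when the cone varies.

*2020 Mathematics Subject Classification.* 47H05, 49J40.

*Key words and phrases.* Vector variational inequality, L-pseudomonotonicity, Minty-type lemma, Brouwer's theorem.

## 1. INTRODUCTION

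Throughout, $X$ and $Y$ are real Banach spaces, $L(X,Y)$ is the space of bounded linear operators, and $K\subset X$ is nonempty and convex. We are given a mapping $T:K\to 2^{L(X,Y)}$ with nonempty values and, for each $y\in K$, a proper closed convex cone $C(y)\subset Y$ with nonempty interior. Put
$$N(y)=-\operatorname{int}C(y),\qquad W(y)=Y\setminus N(y).$$
The set $N(y)$ is convex, is invariant under multiplication by positive numbers, and does not contain $0$. We write $\operatorname{seg}[x,y)=\{sx+(1-s)y:0<s\le1\}$, and $\operatorname{seg}[x,y]$ for the closed segment.

Konnov & Yao [2] and Lin, Yang & Yao [5] solved the following problem under pseudomonotonicity assumptions.

**(GVVIP).** Find $y\in K$ such that every $x\in K$ admits $t\in T(y)$ with $\langle t,x-y\rangle\notin N(y)$.

Lee & Kang [4] localized those assumptions along segments and posed a stronger problem.

**(LGVVIP).** Find $y\in K$ such that every $x\in K$ admits $z\in\operatorname{seg}[x,y)$ with the following property: for each $w\in\operatorname{seg}[z,y]$, some $t\in T(w)$ satisfies $\langle t,x-w\rangle\notin N(w)$.

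Their main result [4, Theorem 4.3], with its variant [4, Theorem 4.4], asserts that (LGVVIP) is solvable when $X$ is reflexive, $K$ is closed and bounded, the graph of $W$ is weakly closed, and $T$ is hemicontinuous and weakly $C(x)$-L-pseudomonotone.

**This assertion is false, so it cannot be proved at full strength.** It fails even for a constant single-valued $T$ (Example 5.1). The hypotheses do not even imply the solvability of (GVVIP), which is the aim of the last step of the proof in [4] (Example 5.2).

In this paper we prove the assertion after two changes: the values of $T$ are assumed norm-compact, and $N(w)$ is replaced by $N(y)$. The second change has no effect for a constant cone. In exchange, reflexivity is weakened to weak compactness of $K$, and one may always take $z=x$. We do not decide whether compactness of the values is needed when the cone is constant.

The proof uses none of the results of [4]. Its two KKM mappings and five steps are replaced by one open cover and one extremal choice. The partition of unity is that of Browder [1], and Lemma 3.2 is the argument of Minty [8], used for this problem in [2, 5]. Pseudomonotonicity on segment-dense sets was studied by Luc [7] and by Lin, Yang, Ansari & Kassay [6]. The closest argument to ours is in László [3, Theorem 3.1], where a Brouwer fixed point is moved into a prescribed dense set. Here no such set is given, and we move toward one vertex at a time.

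## 2. MONOTONICITY AND CONTINUITY CONDITIONS

For $Q\subset L(X,Y)$ write $\langle Q,v\rangle=\{\langle t,v\rangle:t\in Q\}$. For $x\in K$ define
$$U(x)=\{y\in K:\langle T(x),x-y\rangle\subset N(y)\},\qquad V(x)=\{y\in K:\langle T(y),x-y\rangle\subset N(y)\}.$$
Note that $x\notin U(x)$, and that $y$ solves (GVVIP) exactly when it lies in no $V(x)$.

**Definition 2.1** ([4]). $T$ is *weakly $C(x)$-L-pseudomonotone* if for all $x,y\in K$ there is $z\in\operatorname{seg}[x,y)$ such that
$$U(x)\cap\operatorname{seg}[z,y)\subset V(x).\tag{2.1}$$

This is [4, Definition 2.1(4)] in contrapositive form. Generalized $C(x)$-L-pseudomonotonicity [4, Definition 2.1(6)], read as in the proof of [4, Lemma 3.1], is the same condition. We therefore treat Theorems 4.3 and 4.4 of [4] together.

**Definition 2.2.** $T$ is *hemicontinuous* if it is upper semicontinuous along each segment of $K$ when $L(X,Y)$ carries the weak topology.

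Here one may take either the weak operator topology or the weak topology of the Banach space $L(X,Y)$. We use only that it is coarser than the norm topology and makes each map $t\mapsto\langle t,v\rangle$ continuous into $Y$ with its weak topology.

We shall work under the following hypothesis, which holds in the setting of [4, Theorem 4.3].

**(H)** $K$ is weakly compact, the graph of $W$ is weakly closed in $X\times Y$, and $T$ is hemicontinuous and weakly $C(x)$-L-pseudomonotone.

Under (H), the graph of $N$ is weakly open in $K\times Y$. In particular, each $N(y)$ is weakly open.

## 3. AN OPENNESS LEMMA AND A MINTY-TYPE LEMMA

Recall the tube lemma: an open subset of a product that contains $Q\times\{y\}$, with $Q$ compact, contains $O\times B$ for some open sets $O\supset Q$ and $B\ni y$.

**Lemma 3.1.** *Assume* (H), *let $T$ have norm-compact values, and let $x\in K$. Then*

(a) *$U(x)$ is weakly open in $K$;*

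(b) *$V(x)\cap S$ is open in $S$ for every closed segment $S\subset K$.*

*Proof.* Let $\Omega$ be the inverse image of the graph of $N$ under $\varphi(t,y)=(y,\langle t,x-y\rangle)$. The target $K\times Y$ carries the weak topology.

(a) Give $L(X,Y)$ the norm topology and $K$ the weak topology. Since $K$ is bounded, the identity
$$\langle t,x-y\rangle=\langle t-t_0,x-y\rangle+\langle t_0,x-y\rangle$$
shows that $\varphi$ is continuous at every $(t_0,y_0)$. Hence $\Omega$ is open. Now $y\in U(x)$ means $T(x)\times\{y\}\subset\Omega$, and the tube lemma applies.

(b) Give $L(X,Y)$ the weak topology. For $y=a+s(b-a)\in S=\operatorname{seg}[b,a]$ we have
$$\langle t,x-y\rangle=\langle t,x-a\rangle-s\langle t,b-a\rangle,$$
so $\varphi$ is continuous on $L(X,Y)\times S$. If $y\in V(x)\cap S$, the tube lemma gives $O\times B\subset\Omega$, where $O\supset T(y)$ is weakly open and $B$ is a neighborhood of $y$ in $S$. By hemicontinuity, $T(w)\subset O$ for all $w\in B$ near $y$. These points $w$ lie in $V(x)$. □

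**Lemma 3.2.** *Assume* (H), *and let $y\in K$ lie in none of the sets $U(x)$. Then for all $x\in K$ and $w\in\operatorname{seg}[x,y]$, some $t\in T(w)$ satisfies $\langle t,x-w\rangle\notin N(y)$.*

*Proof.* The case $w=x$ is trivial. Otherwise $x\ne y$ and $x-w$ is a positive multiple of $x-y$. It thus suffices to show that
$$A=\{u\in\operatorname{seg}[x,y]:\langle T(u),x-y\rangle\subset N(y)\}$$
is empty. If $u\in A$ and $u\neq y$, then $u-y$ is a positive multiple of $x-y$, so $y\in U(u)$, which is excluded. Hence $A\subset\{y\}$. But $A$ is open in the segment by hemicontinuity, so $A=\emptyset$. □

## 4. EXISTENCE OF SOLUTIONS

We use Brouwer's theorem: a continuous self-map of a nonempty compact convex subset of a finite-dimensional space has a fixed point.

**Theorem 4.1.** *Assume* (H), *and let $T$ have nonempty norm-compact values. Then there is $y\in K$ such that, for all $x\in K$ and $w\in\operatorname{seg}[x,y]$,*
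$$\langle t,x-w\rangle\notin-\operatorname{int}C(y)\quad\text{for some }t\in T(w).$$

*Proof.* By Lemma 3.2, it is enough to show that the sets $U(x)$ do not cover $K$. Suppose they do. By Lemma 3.1(a) and weak compactness, finitely many of them, $U(x_1),\dots,U(x_n)$, cover $K$.

On $\Delta=\operatorname{co}\{x_1,\dots,x_n\}$, the continuous function $p_k(y)=\operatorname{dist}(y,\Delta\setminus U(x_k))$ is positive exactly on $\Delta\cap U(x_k)$. The self-map
$$y\mapsto\frac{\sum_kp_k(y)x_k}{\sum_kp_k(y)}$$
of $\Delta$ has a fixed point $y_0$. With $I=\{k:p_k(y_0)>0\}$, the set
$$E=\operatorname{co}\{x_k:k\in I\}\cap\bigcap_{k\in I}U(x_k)$$
contains $y_0$, so it is nonempty.

Choose $y\in E$ lying in $V(x_k)$ for as many $k\in I$ as possible, and write $y$ as a convex combination $\sum_{k\in I}\alpha_kx_k$. If $y$ lay in all these sets, any $t\in T(y)$ would give
$$0=\sum_{k\in I}\alpha_k\langle t,x_k-y\rangle\in N(y),$$
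which is impossible. So $y\notin V(x_j)$ for some $j\in I$.

Take $w\in\operatorname{seg}[x_j,y)$ sufficiently close to $y$. By Lemma 3.1, $w$ lies in $E$ and in every $V(x_k)$, $k\in I$, that contains $y$. Since $w\in U(x_j)$, condition (2.1) also gives $w\in V(x_j)$. This contradicts the choice of $y$. □

Taking $w=y$ gives the first part of the next statement, and the second part is immediate.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1,* (GVVIP) *is solvable. If in addition $C$ is constant, then* (LGVVIP) *is solvable, with $z=x$.*

Generalized $C(x)$-pseudomonotonicity means that $U(x)\subset V(x)$ for all $x$, which implies (2.1). Thus Corollary 4.2 contains the theorem of Lin, Yang & Yao [5] quoted as [4, Theorem 4.7], with compactness of the values understood in norm.

## 5. COUNTEREXAMPLES

In both examples $X=\mathbb C$, regarded as a real plane, and $\dim Y<\infty$. Put $\rho(y)=|y|$ for $y\ne0$ and $\rho(0)=1$. This function is positive and upper semicontinuous.

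We take $C(y)=-\{b\in Y:q_y(b)\le0\}$, where $q_y$ is a sublinear function with three properties:

- $q_y$ takes a negative value;
- $q_y(b)\le0$ and $q_y(-b)\le0$ together force $b=0$;
- $(y,b)\mapsto q_y(b)$ is upper semicontinuous.

Then $C(y)$ is a pointed closed convex cone with nonempty interior, $N(y)=\{q_y<0\}$, and $W$ has a closed graph.

The first example shows that $C(y)$ cannot be replaced by $C(w)$ in Theorem 4.1.

**Example 5.1.** Let $K=\{y:|y|\le1\}$, $Y=\mathbb C\times\mathbb R$, and
$$q_y(v,r)=\rho(y)|v|-2\operatorname{Re}\big((1-i)\bar yv\big)-r.$$
The three properties hold: $q_y(0,1)<0$, and $q_y(v,r)+q_y(-v,-r)=2\rho(y)|v|$.

Let $T(x)=\{J\}$ for all $x$, where $\langle J,v\rangle=(v,0)$. Then $U(x)=V(x)$, so all hypotheses of [4, Theorems 4.3 and 4.4] hold. For $w\ne0$ and $\zeta\in\mathbb C$,
$$\langle J,\zeta w\rangle\in N(w)\iff|\zeta|<2\operatorname{Re}\big((1-i)\zeta\big).\tag{5.1}$$

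If $y\ne0$, take $x=\frac{4+3i}5y\in K$. Then $x-y=\zeta y$ with $\zeta=\frac{-1+3i}5$, and the inequality in (5.1) reads $\sqrt{10}/5<4/5$. Hence $\langle J,x-w\rangle\in N(w)$ for $w=y$, and by openness for all $w\in K$ near $y$.

If $y=0$, take $x=1$. For $0<w<1$ we have $x-w=\zeta w$ with $\zeta>0$, so again $\langle J,x-w\rangle\in N(w)$.

Thus (LGVVIP) has no solution, even if the endpoint $w=y$ is omitted from it. □

This example also locates an error in [4]. Step (ii) of the proof of Theorem 4.3 there claims that certain sets $G(x)$ are weakly closed. By (5.1), $G(1)$ contains $[-1,0)$ but not $0$.

The second example shows that compactness of the values cannot be dropped from Theorem 4.1, even if they are bounded.

**Example 5.2.** Let $K=\{y:|y-1|\le1\}$ and $Y=\mathbb C^2$. Cover $K$ by
$$F_1=\{y:|y-\tfrac12|\le\tfrac12\},\qquad F_2=\{y\in K\setminus\{0\}:|y-\tfrac12|\ge\tfrac12\}.$$
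For $y\in K\setminus\{0\}$ we have $|\arg y|<\pi/2$. Moreover, $y\in F_1$ exactly when $\operatorname{Re}(1/y)\ge1$, and $y\in\partial K$ exactly when $\operatorname{Re}(1/y)=\frac12$. Put $d(0)=1$ and
$$d(y)=\exp\Big(i\,(\pi+2\arg y)\max\{0,\,2-2\operatorname{Re}(1/y)\}\Big)\qquad(y\neq0).$$
Then $d$ is continuous on $K\setminus\{0\}$, $d=1$ on $F_1$, and $d(y)=1-y$ on $\partial K$. Hence each $y\in K$ has $y+\varepsilon d(y)\in K$ for some $\varepsilon>0$.

Define
$$q_y(v_1,v_2)=\big(1+\operatorname{dist}(y,F_1)\big)|v_1|+\rho(y)|v_2|-2\operatorname{Re}\big(v_1+|y|\,\overline{d(y)}\,v_2\big).$$
We have $q_0(1,0)<0$, and $q_y(0,d(y))<0$ for $y\ne0$. Also $q_y(b)+q_y(-b)>0$ for $b\ne0$, and $y\mapsto|y|\overline{d(y)}$ is continuous on $K$. So the three properties hold.

Let $T(x)$ be the union of those $T_k$ for which $x\in F_k$, where
$$T_1=\{v\mapsto(e^{i\theta}v,0):|\theta|<\pi/3\},\qquad T_2=\{v\mapsto(0,e^{i\theta}v):|\theta|<\pi/3\}.$$
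Each $F_k$ meets every closed segment of $K$ in a closed set. Indeed, $F_1$ and $F_2\cup\{0\}$ are closed, and a segment of $K$ containing $0$ misses $F_2$ near $0$. Thus $T(x')\subset T(x)$ for $x'$ near $x$ on any segment, and $T$ is hemicontinuous.

For $\delta\ge0$, the inequality $(1+\delta)|v|<2\operatorname{Re}(e^{i\theta}v)$ holds for all $|\theta|<\pi/3$ exactly when $\delta=0$ and $v$ is a positive real number. Writing $R(y)=\{sd(y):s>0\}$, we obtain
$$\langle T_1,v\rangle\subset N(y)\iff y\in F_1\text{ and }v\in R(y),$$
$$\langle T_2,v\rangle\subset N(y)\iff y\ne0\text{ and }v\in R(y).$$
Consequently
$$y\in U(x)\ \Longrightarrow\ x-y\in R(y)\ \Longrightarrow\ y\in V(x).$$
So (2.1) holds, and with it all hypotheses of [4, Theorems 4.3 and 4.4]. Yet every $y\in K$ lies in $V(y+\varepsilon d(y))$ for a suitable $\varepsilon>0$. Neither (GVVIP) nor (LGVVIP) has a solution. □
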